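\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\upshape(\roman*)},itemsep=0pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BL}{\mathscr{B}}
\newcommand{\qq}{\mathscr{Q}}
\newcommand{\HS}{\mathsf{H}}
\newcommand{\GW}{\mathsf{G}_{\omega}}
\newcommand{\LW}{\mathsf{L}_{\omega}}
\newcommand{\gw}{\mathsf{g}_{\omega}}
\newcommand{\xs}{\mathsf{x}}
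\newcommand{\FG}{\mathfrak{G}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\dmu}{\,\mu(d\omega)}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\env}[2]{{}^{#1}{#2}}
\newcommand{\comp}[1]{\mathbin{\overset{#1}{\lozenge}}}
\newcommand{\cocomp}[1]{\mathbin{\overset{#1}{\blacklozenge}}}
\newcommand{\mix}[1]{\overset{\lozenge}{\mathsf{M}}_{#1}}
\newcommand{\comix}[1]{\overset{\blacklozenge}{\mathsf{M}}_{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title{A Short Proof of the Variational Properties\\
of Integral Proximal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combettes and Cornejo established a convex calculus for integral
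proximal mixtures and comixtures, covering conjugates, proximity
operators, subdifferentials, Moreau envelopes, minimizers, recession
functions, and Lipschitz constants. We give a short proof of their
theorem, under the same hypotheses, from textbook facts. By extending
a linear contraction to a coisometry, we exhibit its composition with
a Moreau envelope as the Moreau envelope of an explicit function. All
the assertions follow from this identity and from a pointwise
minimization under the integral sign. The explicit function also gives
the limits of these constructs as the parameter varies, without a
closed range assumption.
\end{abstract}

\noindent\textbf{MSC classification.} 28B20, 46N10, 47A20, 49J53,
49N15.

\section{Introduction}
\label{sec:1}

In what follows, $\HH$ and $\GG$ are real Hilbert spaces and
$\BL(\HH,\GG)$ is the set of bounded linear operators between them. In
every Hilbert space, we write $\scal{\cdot}{\cdot}$ for the scalar
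product, $\|\cdot\|$ for the norm, $\Id$ for the identity, and
$\qq=\|\cdot\|^2/2$. A function $f\colon\HH\to[-\infty,+\infty]$ has
conjugate and Moreau envelope of index $\gamma\in\RPP$ given by
\begin{equation}
f^*\colon u\mapsto\sup_{x\in\HH}\bigl(\scal{x}{u}-f(x)\bigr)
\quad\text{and}\quad
\env{\gamma}{f}\colon x\mapsto
\inf_{v\in\HH}\Bigl(f(x+v)+\frac{1}{\gamma}\qq(v)\Bigr).
\end{equation}
The following operations are due to Combettes \cite{C23} for
$\gamma=1$, and to Combettes and Cornejo \cite{CC} in general.

\begin{definition}
\label{d:comp}
Given $L\in\BL(\HH,\GG)$, $g\colon\GG\to\RX$, and $\gamma\in\RPP$, the
\emph{proximal composition} and the \emph{proximal cocomposition} are,
respectively,
\begin{equation}
L\comp{\gamma}g=\bigl(\env{1/\gamma}{(g^*)}\circ L\bigr)^*
-\frac{1}{\gamma}\qq
\quad\text{and}\quad
L\cocomp{\gamma}g=\bigl(L\comp{1/\gamma}g^*\bigr)^*.
\end{equation}
\end{definition}

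Their counterparts for arbitrary families of functions and operators
are the integral proximal mixtures and comixtures of B\`ui and
Combettes \cite{BCmix}. The main theorem of \cite{CC} on these objects
is \cite[Theorem~4.7]{CC}, which is restated in full as
Theorem~\ref{t:main} below. Its original proof draws on ten statements
of \cite[Section~3]{CC}. These involve the conjugate of a composite
function under a qualification condition, a strong convexity estimate,
and the sum and chain rules for subdifferentials. That proof also
imports six items of the calculus of direct integrals in
\cite[Theorem~4.7]{BCint}. Another route to some of the assertions
uses the duality between Lipschitzian gradients and strong convexity;
see \cite[Example~3.6]{C23} for $\gamma=1$ and
\cite[Lemma~2.3]{CCimg} for finite families.

The aim of this note is to prove the theorem without any of these
tools. For $\|L\|\leqslant1$, we show by a direct computation that
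$\env{\gamma}{g}\circ L$ is the Moreau envelope of
\begin{equation}
\label{e:F}
F\colon x\mapsto\inf_{z\in\GG}
\Bigl(g(Lx+Dz)+\frac{1}{\gamma}\qq(z)\Bigr),
\quad\text{where}\quad D=(\Id-LL^*)^{1/2}.
\end{equation}
Hence $L\comp{1/\gamma}g^*$, which is defined as a difference of
convex functions, is simply $F^*$. The proximity operators are then
obtained by differentiation, and the subdifferentials by rewriting the
proximity operators. To treat families, we need only minimize under
the integral sign, and we prove from scratch that this is legitimate.

The coisometry $(x,z)\mapsto Lx+Dz$ behind \eqref{e:F} is a row of
Halmos' unitary dilation \cite{Hal}. It was applied to splitting
algorithms in \cite{OV} and, for $\|L\|<1$, it serves as an example of
a coisometry in the study of resolvent compositions
\cite[Example~3.9]{Cor}. That Moreau envelopes commute with
coisometries is known; see \cite[Remark~3.22]{CC}. When $L$ is an
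isometry, formulas akin to \eqref{e:F} occur for the proximal average
\cite{BGLW} and for frame shrinkage \cite{Has}. To our knowledge,
\eqref{e:F} has not been used before to analyze proximal compositions
with a general contraction. From \cite{BCmix,CC} we keep the
identification of a mixture with a composition on a direct integral.
Other borrowed ideas are credited where they are used.

Section~\ref{sec:2} lists the facts of convex analysis on which we
rely. Section~\ref{sec:3} treats proximal compositions and
Section~\ref{sec:4} proves the theorem. Section~\ref{sec:5}, which is
not needed for that proof, reads off comparison and limit results
from \eqref{e:F}.

\section{Notation and background}
\label{sec:2}

Our terminology is that of \cite{Book}. The proper lower
semicontinuous convex functions from $\HH$ to $\RX$ form the class
$\Gamma_0(\HH)$. For $f\in\Gamma_0(\HH)$, $\partial f$ is the
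subdifferential, $\prox_fx$ is the minimizer of $f+\qq(x-\cdot)$, and
the recession function is
\begin{equation}
\label{e:rec}
\rec f\colon x\mapsto\sup_{y\in\dom f}\bigl(f(x+y)-f(y)\bigr).
\end{equation}
For $L\in\BL(\HH,\GG)$ and $B\colon\GG\to2^{\GG}$, we set
$L^*\triangleright B=(L^*\circ B^{-1}\circ L)^{-1}$. Every conjugate
is convex and lower semicontinuous and, for an arbitrary
$f\colon\HH\to\RX$, exchanging two suprema gives
\begin{equation}
\label{e:conj}
(\env{\gamma}{f})^*=f^*+\gamma\qq.
\end{equation}

\begin{lemma}
\label{l:facts}
Let $f\in\Gamma_0(\HH)$, let $\gamma\in\RPP$, and let $x$, $p$, and
$u$ be in $\HH$.
\begin{enumerate}
\item\label{f:bi}
\textup{\cite[Corollaries~13.38 and 16.30]{Book}}
$f^*\in\Gamma_0(\HH)$, $f^{**}=f$, and
$\partial f^*=(\partial f)^{-1}$.
\item\label{f:young}
\textup{\cite[Propositions~13.15 and 16.10]{Book}}
$f(x)+f^*(u)\geqslant\scal{x}{u}$, with equality if and only if
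$u\in\partial f(x)$.
\item\label{f:prox}
\textup{\cite[Propositions~16.44, 12.28, and 4.4]{Book}}
$p=\prox_{\gamma f}x\Leftrightarrow(x-p)/\gamma\in\partial f(p)$.
The operators $\prox_f$ and $2\prox_f-\Id$ are nonexpansive.
\item\label{f:env}
\textup{\cite[Propositions~12.15, 12.30, 12.33, and 17.5]{Book}}
$\env{\gamma}{f}$ is real-valued, convex, and Fr\'echet
differentiable, with gradient $(\Id-\prox_{\gamma f})/\gamma$. It has
the same minimizers as $f$, and $\env{\gamma}{f}(x)\uparrow f(x)$ as
$\gamma\downarrow0$.
\item\label{f:moreau}
\textup{\cite[Theorem~14.3]{Book}}
$\env{\gamma}{f}(x)+\env{1/\gamma}{(f^*)}(x/\gamma)=\qq(x)/\gamma$ and
$\prox_{\gamma f}x+\gamma\prox_{f^*/\gamma}(x/\gamma)=x$.
\item\label{f:rec}
\textup{\cite[Propositions~9.27, 9.30, and 13.49]{Book}}
$\rec f$ is the support function of $\dom f^*$. If $0\in\dom f$, then
$(f(nx)-f(0))/n\uparrow(\rec f)(x)$ as $n\uparrow+\infty$.
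\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:env}
Let $f\in\Gamma_0(\HH)$, let $\gamma\in\RPP$, and let $x$ and $u$ be
in $\HH$.
\begin{enumerate}
\item\label{m:grad}
The gradient of $\env{1/\gamma}{(f^*)}$ at $u$ is
$\prox_{\gamma f}(\gamma u)$.
\item\label{m:young}
$\env{\gamma}{f}(x)\geqslant\scal{x}{u}-f^*(u)-\gamma\qq(u)$, with
equality if $u=(x-\prox_{\gamma f}x)/\gamma$.
\item\label{m:rec}
$(\env{\gamma}{f}(nx)-\env{\gamma}{f}(0))/n\uparrow(\rec f)(x)$ as
$n\uparrow+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{m:grad}: Use items \ref{f:env} and \ref{f:moreau} of
Lemma~\ref{l:facts}.

\ref{m:young}--\ref{m:rec}: Apply items \ref{f:young} and \ref{f:rec}
of Lemma~\ref{l:facts} to $\env{\gamma}{f}$. Its conjugate is given by
\eqref{e:conj} and has domain $\dom f^*$, so that
$\rec(\env{\gamma}{f})=\rec f$.
\end{proof}

\section{Proximal compositions}
\label{sec:3}

In this section, $L\in\BL(\HH,\GG)$ satisfies $\|L\|\leqslant1$,
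$g\in\Gamma_0(\GG)$, and $\gamma\in\RPP$. The operator $\Id-LL^*$ is
self-adjoint and positive, and $D$ is its positive square root.

\subsection{An envelope identity}

\begin{proposition}
\label{p:key}
The function $F$ of \eqref{e:F} satisfies
$\env{\gamma}{F}=\env{\gamma}{g}\circ L$. Moreover,
$L\comp{1/\gamma}g^*=F^*\in\Gamma_0(\HH)$.
\end{proposition}
\begin{proof}
Define $U\colon\HH\oplus\GG\to\GG\colon(v,z)\mapsto Lv+Dz$. Then
$UU^*=LL^*+D^2=\Id$. Thus $\|U\|\leqslant1$, and each $w\in\GG$ has the
preimage $U^*w$, of norm $\|w\|$. The minimum of $\qq$ on
$U^{-1}(\{w\})$ is therefore $\qq(w)$. Consequently, for every
$x\in\HH$,
\begin{equation}
\env{\gamma}{F}(x)
=\inf_{(v,z)}\Bigl(g\bigl(Lx+U(v,z)\bigr)
+\frac{1}{\gamma}\qq(v,z)\Bigr)
=\inf_{w\in\GG}\Bigl(g(Lx+w)+\frac{1}{\gamma}\qq(w)\Bigr)
=\env{\gamma}{g}(Lx).
\end{equation}
In particular, $F$ is proper. By Definition~\ref{d:comp} and
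\eqref{e:conj},
$L\comp{1/\gamma}g^*=(\env{\gamma}{g}\circ L)^*-\gamma\qq=F^*$. The
middle expression is proper because
$\env{\gamma}{g}\circ L\in\Gamma_0(\HH)$, and the last one is convex
and lower semicontinuous.
\end{proof}

\subsection{Convex-analytical properties}

\begin{proposition}
\label{p:comp}
The proximal composition and cocomposition have these properties:
\begin{enumerate}
\item\label{c:conj}
$L\cocomp{\gamma}g$ and $L\comp{1/\gamma}g^*$ lie in $\Gamma_0(\HH)$
and are conjugate to each other. The same is true of
$L\comp{\gamma}g$ and $L\cocomp{1/\gamma}g^*$.
\item\label{c:env}
$\env{\gamma}{(L\cocomp{\gamma}g)}=\env{\gamma}{g}\circ L$.
\item\label{c:prox}
$\prox_{\gamma(L\cocomp{\gamma}g)}
=\Id-L^*\circ(\Id-\prox_{\gamma g})\circ L$ and
$\prox_{\gamma(L\comp{\gamma}g)}=L^*\circ\prox_{\gamma g}\circ L$.
\item\label{c:sub}
$\partial(L\comp{\gamma}g)=L^*\triangleright(\partial g+D^2/\gamma)$
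and $\partial(L\cocomp{\gamma}g)
=L^*\circ(\partial g^*+\gamma D^2)^{-1}\circ L$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{c:conj}: The first claim follows from Proposition~\ref{p:key},
Definition~\ref{d:comp}, and Lemma~\ref{l:facts}\ref{f:bi}. The second
is the first with $(g^*,1/\gamma)$ in place of $(g,\gamma)$.

\ref{c:env}: Both sides lie in $\Gamma_0(\HH)$. By \eqref{e:conj},
\ref{c:conj}, and Definition~\ref{d:comp}, both have conjugate
$(L\comp{1/\gamma}g^*)+\gamma\qq$.

\ref{c:prox}: Differentiating \ref{c:env} gives the first formula. For
$(g^*,1/\gamma)$, \ref{c:env} reads
$\env{1/\gamma}{((L\comp{\gamma}g)^*)}=\env{1/\gamma}{(g^*)}\circ L$.
Differentiating this at $x/\gamma$ with Lemma~\ref{l:env}\ref{m:grad}
gives the second formula at $x$.

\ref{c:sub}: Let $x$ and $u$ be in $\HH$. By \ref{c:prox} and
Lemma~\ref{l:facts}\ref{f:prox} (compare \cite[Proposition~3.3]{Cor}),
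\begin{align}
u\in\partial(L\comp{\gamma}g)(x)
&\Leftrightarrow x=L^*\bigl(\prox_{\gamma g}(Lx+\gamma Lu)\bigr)
\nonumber\\
&\Leftrightarrow(\exists\,y\in\GG)\;\;x=L^*y\;\text{ and }\;
Lu+(LL^*y-y)/\gamma\in\partial g(y)\nonumber\\
&\Leftrightarrow x\in L^*\bigl((\partial g+D^2/\gamma)^{-1}(Lu)\bigr).
\end{align}
This is the first formula. The second is obtained by writing the first
for $(g^*,1/\gamma)$ and taking inverses, in view of \ref{c:conj} and
Lemma~\ref{l:facts}\ref{f:bi}.
\end{proof}

\section{Integral proximal mixtures}
\label{sec:4}

\subsection{Setting and definition}

The hypotheses below are those of \cite[Assumptions~4.1--4.3]{CC}. The
value of a mapping $x$ at $\omega$ is written $x_\omega$.

\begin{assumption}
\label{a:space}
The measure space $(\Omega,\mathscr{F},\mu)$ is complete and
$\sigma$-finite, $(\GW)_{\omega\in\Omega}$ are real Hilbert spaces,
and $\FG$ is a vector subspace of $\prod_{\omega\in\Omega}\GW$ with
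three properties:
\begin{enumerate}[label={\upshape[\Alph*]}]
\item
$\omega\mapsto\|x_\omega\|$ is measurable whenever $x\in\FG$.
\item\label{a:max}
$\FG$ contains each $x\in\prod_{\omega\in\Omega}\GW$ such that
$\omega\mapsto\scal{x_\omega}{y_\omega}$ is measurable for all
$y\in\FG$.
\item
There is a sequence in $\FG$ whose values at each $\omega\in\Omega$
span a dense subspace of $\GW$.
\end{enumerate}
The set of those $x\in\FG$ for which
$\int_\Omega\|x_\omega\|^2\dmu<+\infty$ is denoted by $\FH$. Its
quotient by equality almost everywhere, with scalar product
$\scal{x}{y}=\int_\Omega\scal{x_\omega}{y_\omega}\dmu$, is a Hilbert
space \cite[Section~II.1]{Dix}, the \emph{Hilbert direct integral}
$\GG$.
\end{assumption}

By polarization, $\omega\mapsto\scal{x_\omega}{y_\omega}$ is
measurable for $x$ and $y$ in $\FG$. By \ref{a:max} and the
completeness of $\mu$, an element of $\FH$ stays in $\FH$ when it is
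modified on a null set.

\begin{assumption}
\label{a:lin}
The real Hilbert space $\HS$ is separable. The operators
$\LW\in\BL(\HS,\GW)$ satisfy $(\LW\xs)_{\omega\in\Omega}\in\FG$ for all
$\xs\in\HS$, as well as $0<\int_\Omega\|\LW\|^2\dmu\leqslant1$.
\end{assumption}

\begin{assumption}
\label{a:fun}
Each function $\gw\colon\GW\to\RX$ has a continuous affine minorant,
and $(\prox_{\gw^*}x_\omega)_{\omega\in\Omega}\in\FG$ for all
$x\in\FH$. For some $r$ and $r^*$ in $\FH$, the functions
$\omega\mapsto\gw(r_\omega)$ and $\omega\mapsto\gw^*(r^*_\omega)$ are
real-valued and integrable.
\end{assumption}

The functions $\gw$ need not be convex. They are proper and have
continuous affine minorants, so $\gw^*$ and $\gw^{**}\leqslant\gw$ are
mutually conjugate functions in $\Gamma_0(\GW)$.

\begin{definition}[{\cite[Definition~4.5]{CC}}]
\label{d:mix}
For $\gamma\in\RPP$, the \emph{integral proximal mixture} and the
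\emph{integral proximal comixture} are, respectively,
\begin{align}
\mix{\gamma}(\LW,\gw)_{\omega\in\Omega}
&=\Bigl(\xs\mapsto\int_\Omega\env{1/\gamma}{(\gw^*)}(\LW\xs)\dmu
\Bigr)^*-\frac{1}{\gamma}\qq,\\
\comix{\gamma}(\LW,\gw)_{\omega\in\Omega}
&=\bigl(\mix{1/\gamma}(\LW,\gw^*)_{\omega\in\Omega}\bigr)^*.
\end{align}
\end{definition}

\subsection{Properties}

The next proposition shows that the integrals in
Definition~\ref{d:mix} exist, and it brings us back to
Section~\ref{sec:3}.

\begin{proposition}
\label{p:int}
Under Assumptions~\ref{a:space}--\ref{a:fun}, set
\begin{equation}
\label{e:Lg}
L\colon\HS\to\GG\colon\xs\mapsto(\LW\xs)_{\omega\in\Omega}
\quad\text{and}\quad
g\colon\GG\to\RX\colon x\mapsto\int_\Omega\gw^{**}(x_\omega)\dmu.
\end{equation}
For $\gamma\in\RPP$ and $x\in\FH$, set
$P_\gamma x=(\prox_{\gamma\gw^{**}}x_\omega)_{\omega\in\Omega}$. Then,
for all such $\gamma$ and $x$:
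\begin{enumerate}
\item\label{i:L}
$L\in\BL(\HS,\GG)$, $\|L\|\leqslant1$, and
$L^*x=\int_\Omega\LW^*x_\omega\dmu$.
\item\label{i:P}
$P_\gamma x\in\FH$.
\item\label{i:meas}
$\omega\mapsto\gw^*(x_\omega)$ and $\omega\mapsto\gw^{**}(x_\omega)$
are measurable, and $\omega\mapsto\env{\gamma}{(\gw^{**})}(x_\omega)$
is integrable.
\item\label{i:g}
$g$ is well defined and lies in $\Gamma_0(\GG)$.
\item\label{i:env}
$\prox_{\gamma g}x=P_\gamma x$ and
$\env{\gamma}{g}(x)=\int_\Omega\env{\gamma}{(\gw^{**})}(x_\omega)\dmu$.
\item\label{i:mix}
$\mix{\gamma}(\LW,\gw)_{\omega\in\Omega}=L\comp{\gamma}g$ and
$\comix{\gamma}(\LW,\gw)_{\omega\in\Omega}=L\cocomp{\gamma}g$. Both
identities remain true with $\gw^*$ and $g^*$ in place of $\gw$ and
$g$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{i:L}: For $\xs\in\HS$,
$\|L\xs\|^2=\int_\Omega\|\LW\xs\|^2\dmu\leqslant\|\xs\|^2$. Since
$\scal{\xs}{\LW^*x_\omega}=\scal{\LW\xs}{x_\omega}$, the mapping
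$\omega\mapsto\LW^*x_\omega$ is weakly measurable, hence measurable
because $\HS$ is separable. Its norm is at most the integrable function
$\|\LW\|\,\|x_\omega\|$. Integrating the same identity gives the
formula for $L^*$.

\ref{i:P}: Lemma~\ref{l:facts}\ref{f:moreau} and
Assumption~\ref{a:fun} yield $P_1(\FH)\subset\FG$. Set $p=P_1(r+r^*)$.
Then $r_\omega+r_\omega^*-p_\omega\in\partial\gw^{**}(p_\omega)$, and
the subgradient inequality at $r_\omega$ gives Carlier's estimate
\cite{Car}
\begin{align}
\|r_\omega-p_\omega\|^2
&\leqslant\gw^{**}(r_\omega)-\gw^{**}(p_\omega)
-\scal{r_\omega-p_\omega}{r^*_\omega}\nonumber\\
&\leqslant\gw(r_\omega)+\gw^*(r^*_\omega)-\scal{r_\omega}{r^*_\omega}.
\end{align}
Thus $p\in\FH$. By the nonexpansiveness in
Lemma~\ref{l:facts}\ref{f:prox}, it follows that $P_1(\FH)\subset\FH$
and that $2P_1-\Id$ induces a nonexpansive operator on $\GG$. We pass
to any $\gamma$ by a contraction argument of the kind that is
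classical for resolvents. Since $|\gamma-1|<\gamma+1$, Banach's fixed
point theorem provides $z\in\GG$ such that
\begin{equation}
z=\frac{2}{\gamma+1}x+\frac{\gamma-1}{\gamma+1}(2P_1z-z).
\end{equation}
With $q=P_1z$, this reads $(x-q)/\gamma=z-q$. Since
$z_\omega-q_\omega\in\partial\gw^{**}(q_\omega)$, we get
$P_\gamma x=q$ almost everywhere, and therefore $P_\gamma x\in\FH$.

\ref{i:meas}: As in the proof of \cite[Theorem~4.7]{BCint}, we
integrate the gradient of an envelope along a segment. Set $d=x-r^*$.
By Lemmas~\ref{l:facts}\ref{f:env} and \ref{l:env}\ref{m:grad},
\begin{equation}
\gw^*(x_\omega)=\gw^*(r^*_\omega)+\lim_{n\to+\infty}\int_0^1
\scal{d_\omega}{\prox_{n\gw^{**}}(nr^*_\omega+ntd_\omega)}\,dt.
\end{equation}
The integrand is continuous in $t$ and, by \ref{i:P}, measurable in
$\omega$. Each integral is thus a pointwise limit of measurable Riemann
sums, so $\omega\mapsto\gw^*(x_\omega)$ is measurable for every
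$x\in\FH$. Next, set $u=(x-P_\gamma x)/\gamma\in\FH$. By
Lemma~\ref{l:env}\ref{m:young},
\begin{equation}
\label{e:u}
\env{\gamma}{(\gw^{**})}(x_\omega)
=\scal{x_\omega}{u_\omega}-\gw^*(u_\omega)-\gamma\qq(u_\omega).
\end{equation}
This function of $\omega$ is therefore measurable, and so is its limit
$\gw^{**}(x_\omega)$ as $\gamma=1/n\downarrow0$. Integrability follows
from the bounds
\begin{equation}
\scal{x_\omega}{r^*_\omega}-\gw^*(r^*_\omega)-\gamma\qq(r^*_\omega)
\leqslant\env{\gamma}{(\gw^{**})}(x_\omega)
\leqslant\gw(r_\omega)+\frac{1}{\gamma}\qq(r_\omega-x_\omega).
\end{equation}

\ref{i:g}: The measurable functions $\gw^{**}(x_\omega)$ and
$\gw^*(x_\omega)$ have the integrable minorants
$\scal{x_\omega}{r_\omega^*}-\gw^*(r_\omega^*)$ and
$\scal{r_\omega}{x_\omega}-\gw(r_\omega)$, respectively. Hence $g$ and
$k\colon x\mapsto\int_\Omega\gw^*(x_\omega)\dmu$ are well-defined
functions from $\GG$ to $\RX$, and $g(r)<+\infty$. Integrating
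\eqref{e:u} and the inequality of Lemma~\ref{l:facts}\ref{f:young}, we
obtain
\begin{equation}
\int_\Omega\env{\gamma}{(\gw^{**})}(x_\omega)\dmu
\leqslant\scal{x}{u}-k(u)\leqslant k^*(x)\leqslant g(x).
\end{equation}
By monotone convergence, the left-hand side tends to $g(x)$ as
$\gamma\downarrow0$. So $g=k^*$, which is an instance of Rockafellar's
conjugation formula \cite{Roc}. In particular, $g$ is convex and lower
semicontinuous.

\ref{i:env}: For every $y\in\FH$,
\begin{equation}
g(y)+\frac{1}{\gamma}\qq(x-y)
=\int_\Omega\Bigl(\gw^{**}(y_\omega)
+\frac{1}{\gamma}\qq(x_\omega-y_\omega)\Bigr)\dmu
\geqslant\int_\Omega\env{\gamma}{(\gw^{**})}(x_\omega)\dmu.
\end{equation}
Equality holds for $y=P_\gamma x$, which is admissible by \ref{i:P}.

\ref{i:mix}: Subtract the envelope formula of \ref{i:env} from
$\qq(x)/\gamma$, and apply Lemma~\ref{l:facts}\ref{f:moreau} in $\GG$
and in each $\GW$. This gives
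\begin{equation}
\env{1/\gamma}{(g^*)}(x/\gamma)
=\int_\Omega\env{1/\gamma}{(\gw^*)}(x_\omega/\gamma)\dmu.
\end{equation}
Taking $x=\gamma L\xs$ here and $x=L\xs$ in \ref{i:env}, we see that,
for every $\gamma\in\RPP$,
\begin{equation}
\mix{\gamma}(\LW,\gw)_{\omega\in\Omega}=L\comp{\gamma}g
\quad\text{and}\quad
\mix{1/\gamma}(\LW,\gw^*)_{\omega\in\Omega}=L\comp{1/\gamma}g^*.
\end{equation}
Conjugating these yields the two identities for comixtures, since
$g^{**}=g$ and since replacing $\gw$ by $\gw^{**}$ does not change the
mixture.
\end{proof}

We can now prove \cite[Theorem~4.7]{CC}. The items are numbered as in
the original.

\begin{theorem}[Combettes--Cornejo]
\label{t:main}
Under Assumptions~\ref{a:space}--\ref{a:fun}, let $\gamma\in\RPP$, let
$\xs\in\HS$, let $L$ and $g$ be given by \eqref{e:Lg}, and abbreviate
$\mathsf{M}=\mix{\gamma}(\LW,\gw)_{\omega\in\Omega}$ and
$\mathsf{C}=\comix{\gamma}(\LW,\gw)_{\omega\in\Omega}$. Then:
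\begin{enumerate}
\item\label{t:i}
$\mathsf{M}\in\Gamma_0(\HS)$.
\item\label{t:ii}
$\mathsf{C}\in\Gamma_0(\HS)$.
\item\label{t:iii}
$\mathsf{C}^*=\mix{1/\gamma}(\LW,\gw^*)_{\omega\in\Omega}$.
\item\label{t:iv}
$\mathsf{M}=(\comix{1/\gamma}(\LW,\gw^*)_{\omega\in\Omega})^*$.
\item\label{t:v}
$\prox_{\gamma\mathsf{M}}\xs
=\int_\Omega\LW^*(\prox_{\gamma\gw^{**}}(\LW\xs))\dmu$.
\item\label{t:vi}
$\prox_{\gamma\mathsf{C}}\xs
=\xs-\int_\Omega\LW^*(\LW\xs-\prox_{\gamma\gw^{**}}(\LW\xs))\dmu$.
\item\label{t:vii}
$\partial\mathsf{M}=L^*\triangleright(\partial g+(\Id-LL^*)/\gamma)$
and
$\partial\mathsf{C}=L^*\circ(\partial g^*+\gamma(\Id-LL^*))^{-1}\circ L$.
\item\label{t:viii}
$\env{\gamma}{\mathsf{C}}(\xs)
=\int_\Omega\env{\gamma}{(\gw^{**})}(\LW\xs)\dmu$.
\item\label{t:ix}
$\Argmin\mathsf{C}=\Argmin_{\mathsf{y}\in\HS}
\int_\Omega\env{\gamma}{(\gw^{**})}(\LW\mathsf{y})\dmu$.
\item\label{t:x}
$(\rec\mathsf{C})(\xs)=\int_\Omega(\rec(\gw^{**}))(\LW\xs)\dmu$.
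\item\label{t:xi}
If $\mu(\Omega)=1$ and all the functions $\gw$ are real-valued,
convex, and $\beta$-Lipschitzian for some $\beta\in\RPP$, then
$\mathsf{C}$ is real-valued and $\beta$-Lipschitzian.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{p:int}, the results of Section~\ref{sec:3} apply to
$L$ and $g$, and every mixture or comixture in the statement is the
corresponding composition or cocomposition.

\ref{t:i}--\ref{t:iv}: This is Proposition~\ref{p:comp}\ref{c:conj}.

\ref{t:v}--\ref{t:vi}: Insert the formulas for $L^*$ and
$\prox_{\gamma g}$ from Proposition~\ref{p:int} into
Proposition~\ref{p:comp}\ref{c:prox}.

\ref{t:vii}: This is Proposition~\ref{p:comp}\ref{c:sub}.

\ref{t:viii}: Use Propositions~\ref{p:comp}\ref{c:env} and
\ref{p:int}\ref{i:env}.

\ref{t:ix}: Use \ref{t:viii} and Lemma~\ref{l:facts}\ref{f:env}.

\ref{t:x}: By \ref{t:viii}, for every integer $n\geqslant1$,
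\begin{equation}
\frac{\env{\gamma}{\mathsf{C}}(n\xs)-\env{\gamma}{\mathsf{C}}(0)}{n}
=\int_\Omega\frac{\env{\gamma}{(\gw^{**})}(n\LW\xs)
-\env{\gamma}{(\gw^{**})}(0)}{n}\dmu.
\end{equation}
The integrands are integrable and increase with $n$. Let
$n\to+\infty$, using Lemma~\ref{l:env}\ref{m:rec} on both sides and
monotone convergence on the right.

\ref{t:xi}: Here $\gw^{**}=\gw$ and $\rec\gw\leqslant\beta\|\cdot\|$.
By \ref{t:x} and the Cauchy--Schwarz inequality,
\begin{equation}
(\rec\mathsf{C})(\xs)\leqslant\beta\int_\Omega\|\LW\xs\|\dmu
\leqslant\beta\|L\xs\|\leqslant\beta\|\xs\|.
\end{equation}
By \eqref{e:rec}, this means that
$\mathsf{C}(\xs+\mathsf{y})\leqslant\mathsf{C}(\mathsf{y})+\beta\|\xs\|$
for all $\mathsf{y}\in\dom\mathsf{C}$. Since $\xs$ is arbitrary and
$\dom\mathsf{C}\neq\varnothing$, the claim follows.
\end{proof}

\section{Comparisons and asymptotic properties}
\label{sec:5}

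We return to the setting of Section~\ref{sec:3} and show that $F$ is
the cocomposition itself. The second formula below is
\cite[Proposition~3.2(i)]{CC}; one argument proves both.

\begin{proposition}
\label{p:min}
For every $x\in\HH$,
\begin{align}
(L\cocomp{\gamma}g)(x)
&=\inf_{z\in\GG}\Bigl(g(Lx+Dz)+\frac{1}{\gamma}\qq(z)\Bigr),
\label{e:C}\\
(L\comp{\gamma}g)(x)
&=\inf_{L^*y=x}\Bigl(g(y)+\frac{1}{\gamma}\qq(Dy)\Bigr),
\label{e:M}
\end{align}
and each infimum is attained when it is finite.
\end{proposition}
\begin{proof}
Set $m\colon x\mapsto\inf_{L^*y=x}(g(y)+\qq(y)/\gamma)$. Since $g$ has
a continuous affine minorant, both $F$ and $m$ are proper functions of
the form $x\mapsto\inf_{z\in\GG}\varphi(x,z)$, where
$\varphi\in\Gamma_0(\HH\oplus\GG)$ satisfies
$\varphi(x,z)\geqslant\qq(z)/\gamma-c(1+\|x\|+\|z\|)$ for some constant
$c$. In particular, they are convex. Suppose that $x_n\to x$ and
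$\varphi(x_n,z_n)\leqslant\xi+1/n$, with $\xi\in\mathbb{R}$. Then
$(z_n)$ is bounded, and any of its weak sequential cluster points $z$
satisfies $\varphi(x,z)\leqslant\xi$. This proves both lower
semicontinuity and attainment.

Proposition~\ref{p:key} now gives $L\cocomp{\gamma}g=F^{**}=F$. Also,
$m^*=(g+\qq/\gamma)^*\circ L=\env{1/\gamma}{(g^*)}\circ L$ by
\eqref{e:conj} and biconjugation. Hence
$L\comp{\gamma}g=m-\qq/\gamma$, and \eqref{e:M} follows from
$\qq(y)-\qq(L^*y)=\qq(Dy)$.
\end{proof}

\begin{corollary}
\label{c:lim}
Let $x\in\HH$. Then:
\begin{enumerate}
\item\label{k:inf}
$(L\comp{\gamma}g)(x)$ and $(L\cocomp{\gamma}g)(x)$ are decreasing
functions of $\gamma$. As $\gamma\uparrow+\infty$, they tend to
$\inf_{L^*y=x}g(y)$ and $\inf g(Lx+\ran D)$, respectively.
\item\label{k:zero}
$\env{\gamma}{g}(Lx)\leqslant(L\cocomp{\gamma}g)(x)\leqslant g(Lx)$,
and $(L\cocomp{\gamma}g)(x)\to g(Lx)$ as $\gamma\downarrow0$.
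\item\label{k:iso}
$L\cocomp{\gamma}g\leqslant L\comp{\gamma}g$, with equality if
$L^*L=\Id$.
\item\label{k:coiso}
If $LL^*=\Id$, then $(L\cocomp{\gamma}g)(x)=g(Lx)$ and
$(L\comp{\gamma}g)(x)=\inf_{L^*y=x}g(y)$, the infimum being attained
when it is finite.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{k:inf}: The penalties in \eqref{e:C} and \eqref{e:M} decrease to
$0$, and two infima can be exchanged.

\ref{k:zero}: The lower bound is $\env{\gamma}{F}\leqslant F$, and the
upper bound is the choice $z=0$ in \eqref{e:C}. The limit follows from
Lemma~\ref{l:facts}\ref{f:env}.

\ref{k:iso}: If $L^*y=x$, then $z=Dy$ satisfies $Lx+Dz=y$, which gives
the inequality. If $L^*L=\Id$, then $D$ is the projector onto
$\ker L^*$. For every $z\in\GG$, $y=Lx+Dz$ then satisfies $L^*y=x$ and
$\|Dy\|\leqslant\|z\|$, which gives the reverse inequality.

\ref{k:coiso}: Here $D=0$.
\end{proof}

\begin{remark}
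Set $V=\ran(\Id-LL^*)$. Then
$V\subset\ran D\subset(\ker D)^\perp=(\ker D^2)^\perp=\overline{V}$.
Thus $\ran D=V$ when $V$ is closed, and $\ran D=\GG$ when $\|L\|<1$.
Since Definition~\ref{d:comp} does not distinguish $g$ from $g^{**}$,
Corollary~\ref{c:lim} contains \cite[Theorem~3.29]{CC} and removes the
closed range assumption from its last item.
\end{remark}

\begin{remark}
Let $L$ and $g$ be as in \eqref{e:Lg}, and note that $L^*L=\Id$ when
$\mu(\Omega)=1$ and every $\LW$ is an isometry. In view of
Proposition~\ref{p:int}, Corollary~\ref{c:lim} then yields items
(i)--(vi) of \cite[Theorem~4.8]{CC}. The remaining item of that theorem
is deduced in \cite{CC} from these monotone limits by standard results
on epi-convergence, and we offer no simplification of that step.
\end{remark}

\end{document}
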